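\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\iv}{\bar{\phi}}
\newcommand{\Rb}{\bar{R}}
\newcommand{\Gb}{\bar{G}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\Off}{\mathsf{Off}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Pay}{\mathsf{Pay}}
\newcommand{\Burn}{\mathsf{Burn}}

\title{When Must a Transaction Fee Mechanism Burn?}
\author{Claude}
\date{Autonomous unpublished manuscript}

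\begin{document}
\maketitle

\begin{abstract}
A transaction fee mechanism (TFM) may burn part of the fees it collects, and the usual reason to do so is collusion resistance. Ganesh, Thomas, and Weinberg proposed giving up strong collusion resistance in exchange for \emph{off-chain influence proofness}. For regular value distributions, they obtain this property, along with simplicity for users and the miner, while burning nothing.

We ask whether their desiderata ever force a burn, and determine exactly how much they force. Users may submit several bids, and their values are i.i.d.\ from an atomless distribution with interval support and finite mean. TFMs are anonymous, have a finite capacity $k$, charge nonnegative fees, and mint only a constant block reward. Let $c^*$ be the supremum of the ironed virtual values of the distribution's ironed intervals, or zero if none is positive. We prove that a TFM that is simple for users and off-chain influence proof for every number of users burns at least $c^*$ per included transaction. This holds regardless of cryptography, miner advice, or knowledge of the prior. When $c^*$ is finite, a cryptographic version of Ronen's lookahead auction attains the bound. For some smooth distributions $c^*$ is infinite, so no such TFM includes any transaction, even though no collusion resistance is required.

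Finally, we ask what is possible with a smaller burn. With any fixed burn per transaction, including zero, the lookahead auction remains simple for users and the miner, and off-chain mechanisms multiply the miner's revenue by at most $2-\Omega(1/\sqrt{k})$. No prior-independent, user-simple TFM that can fill a block guarantees a factor below $2-O(\sqrt{\log k/k})$ with advice that is independent of the number of users.
\end{abstract}

\section{Introduction}

A blockchain sells the space in each block through a transaction fee mechanism (TFM), which is run by an untrusted miner. Ethereum's TFM, EIP-1559, destroys (``burns'') a base fee for every included transaction. The standard explanation is collusion: a miner who kept the base fee could refund it to a user who would not otherwise pay \citep{Roughgarden21,ChungS23}.

\citet{GTW24} showed that EIP-1559 invites a different attack, in which the miner censors users unless they pay her off-chain. They call a TFM \emph{off-chain influence proof} if no off-chain mechanism raises the miner's revenue. They recommend a cryptographic $(k+1)$th-price auction with a miner-chosen reserve. For regular distributions, this auction is simple for users, simple for the miner, and off-chain influence proof, at the cost of strong collusion proofness. They also remark that these properties hold for any burn. This suggests that once strong collusion proofness is dropped, the burn is purely a matter of monetary policy.

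Now suppose that $90\%$ of users have values uniform on $[0,9]$, that $10\%$ have values uniform on $[9,18]$, and that a large block has room for a tenth of the users. The $(k+1)$th-price auction clears at a price near $9$. The miner earns about $11\%$ more by going off-chain and selling two products: sure inclusion at price $11$, and a lottery ticket that wins with probability $1/4$ and costs $8$ if it wins.

The obvious repair is to let the miner offer this lottery on-chain, just as she sets a reserve on-chain. But a user with value $12$ gets utility $1$ from either product, and utility $12\cdot\frac{7}{16}-4=\frac54$ from buying \emph{two} tickets under different names. So the repaired mechanism is not simple for users.

In this paper, we show that the only repair is to burn so much that the miner no longer profits from the users she would put in the lottery. For this distribution, a TFM with finite blocks that is simple for users and off-chain influence proof for every number of users must burn at least $6$ per transaction. That is more than the monopoly price, which is $5$. The TFM must also turn away $80\%$ of users even when the block is empty.

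\paragraph{The Critical Burn.}
Our results concern anonymous TFMs with finite capacity that charge nonnegative fees and mint only a constant block reward. Values are i.i.d.\ from an atomless distribution with interval support and finite mean. As in \citet{GTW24}, simplicity for users means that one truthful bid is at least as good as any collection of bids.

Myerson's optimal auction pools the values in certain \emph{ironed intervals}, each of which has a single ironed virtual value. We call the supremum of these numbers and zero the \emph{critical burn} $c^*$. Our main theorem says that user simplicity and off-chain influence proofness force a burn of at least $c^*$ per included transaction, on every input. It suffices that the two properties hold for infinitely many numbers of users. The TFM may be randomized, cryptographic, and tailored to the prior, and the miner's advice may depend on the number of users.

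The critical burn is infinite for some arbitrarily small smooth perturbations of the exponential distribution. For these, only the TFM that includes nothing has both properties. Earlier impossibility results for off-chain influence proofness either require collusion proofness or restrict the use of cryptography or advice \citep{GTW24,GTW25}. Ours does neither, and it does not use simplicity for the miner.

\paragraph{A Price List in Place of a Reserve.}
A small change to the $(k+1)$th-price auction matches the bound. The miner submits a set of admissible prices, and each user faces the lowest admissible price that is at least the $k$th-highest competing bid. With the best set, this is a $k$-unit version of the lookahead auction of \citet{Ronen01}. With encrypted bids, we show that it is simple for users and the miner without any regularity assumption. If it burns $c\ge c^*$ per transaction, it is also off-chain influence proof.

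\paragraph{Approximate Off-Chain Influence Proofness.}
A protocol that does not know the prior cannot know $c^*$. We therefore also bound what the miner gains off-chain when the burn is too small. In the lookahead auction, she gains a factor of at most $2-\Omega(1/\sqrt k)$. We prove that no prior-independent, user-simple TFM that can fill a block guarantees a factor below $2-O(\sqrt{\log k/k})$ using the same advice for every number of users. Under the same conditions on filling and advice, the distribution above leaves a constant-factor gain in all large blocks whenever the per-transaction burn is a constant below $6$.

\paragraph{Results and Paper Structure.}
Section~\ref{sec:prelims} reviews ironing and defines the critical burn. After that:
\begin{itemize}
\item Sections~\ref{sec:model} and~\ref{sec:defs} recall the model and desiderata, and compute the miner's optimal off-chain revenue.
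\item Section~\ref{sec:lookahead} analyzes the cryptographic lookahead auction (Theorem~\ref{thm:lookahead}).
\item Section~\ref{sec:impossible} proves that the critical burn is necessary (Theorem~\ref{thm:burn}), and gives the lower bounds for approximate off-chain influence proofness (Theorem~\ref{thm:two} and Proposition~\ref{prop:gap}).
\end{itemize}
Two longer estimates are proved in Appendix~\ref{sec:omitted}.

\subsection{Related work}

\paragraph{Transaction Fee Mechanism Design.}
\citet{Roughgarden21} formulated incentive requirements for users, miners, and their coalitions. \citet{ChungS23} showed that user incentive compatibility and side-contract proofness force all payments to be burned, and \citet{ShiCW23} brought cryptography into the model. We use the framework of \citet{GTW24}.

The closest subsequent work is \citet{GTW25}. They characterize off-chain influence proofness by a \emph{burn identity}, which treats the miner as a buyer of allocations whose values are the users' virtual values. They show that prior-independent TFMs that are miner simple and off-chain influence proof need both cryptography and advice. They also show that deterministic plaintext TFMs with all three properties need unlimited supply. Our Lemma~\ref{lem:off} and the first part of Lemma~\ref{lem:tight} are their reduction, carried over to ironed virtual values. Our contribution is the conflict between this characterization and users who submit several bids, which persists with both cryptography and advice.

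\paragraph{False-Name Bids.}
\citet{YokooSM04} study false-name bids in combinatorial auctions. Lotteries are well known to attract such bids, and \citet{MazorraD23} deter them by shrinking the prize as the number of identities grows. \citet{PanMSM24} prove that the second-price auction is the only symmetric, truthful, Sybil-proof mechanism that always allocates a single unit. Like them, we examine profiles with many similar bids. Their theorem does not apply here: it fails for several units, as they show, and a TFM may leave space unused. \citet{Zeng25} studies optimal single-object auctions in which the seller and the buyers can create identities, including for irregular distributions, and focuses on Bayesian incentives for buyers.

\paragraph{Simple versus Optimal Auctions.}
Ironing is due to \citet{Myerson81}, and its description by revenue curves is due to \citet{BulowR89}. \citet{Ronen01} proved that the single-item lookahead auction earns half of the optimal revenue. A factor of two between ironed auctions and uniform prices or reserves is also familiar \citep{ChawlaHMS10,Hartline,Schlom25}. Our hard distribution in Theorem~\ref{thm:two} is a smoothed form of the standard two-value example from this literature. What is new is that the gap holds against every anonymous randomized mechanism that resists multiple bids.

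\section{Preliminaries}\label{sec:prelims}

Each of $n$ users wants one transaction included and has quasi-linear utility. Values are i.i.d.\ from a distribution $\T$. \emph{Throughout, every distribution is atomless, has finite mean, and has an interval of $\R_{\ge0}$ as its support.} We take values to lie in the interior $(v_{\min},v_{\max})$ of the support, where $v_{\max}$ may be infinite.

\subsection{Revenue Curves and Ironing}

The quantile of $v$ is $q(v)=\Pr_{w\sim\T}[w>v]$. Its inverse $v(q)$ is continuous and strictly decreasing on $(0,1]$. The revenue curve $R(q)=q\,v(q)$, with $R(0)=0$, is continuous on $[0,1]$. Let $\Rb$ be its least concave majorant. The \emph{ironed virtual value} $\iv(v)$ is the right derivative of $\Rb$ at $q(v)$. It is nondecreasing and integrable, and we apply it to vectors coordinatewise. Where $\T$ has a continuous positive density $f$, the virtual value is $\phi(v)=v-q(v)/f(v)=R'(q(v))$.

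On each connected component $(q_1,q_2)$ of $\{\Rb>R\}$, the function $\Rb$ is affine and meets $R$ at both ends. Since $R(q)/q$ is decreasing, $q_1>0$. We call the bounded interval $I=(\ell,h)=(v(q_2),v(q_1))$ an \emph{ironed interval}, and use the same name for $(q_1,q_2)$. The constant value of $\iv$ on $I$ is its \emph{level}. There are at most countably many ironed intervals.

\begin{definition}[Critical Burn]
The critical burn of $\T$ is
\[
c^*=\sup\big(\{0\}\cup\{s: s\text{ is the level of an ironed interval of }\T\}\big)\in[0,\infty].
\]
\end{definition}

A regular distribution has no ironed intervals, so its critical burn is zero.

\begin{example}\label{ex:mix}
For the distribution in the introduction, $\phi(v)=2v-10$ on $(0,9)$ and $\phi(v)=2v-18$ on $(9,18)$. The revenue curve consists of two strictly concave arcs. The line $\frac25+6q$ is tangent to them at $q(12)=\frac1{15}$ and $q(8)=\frac15$. So the only ironed interval is $(8,12)$, and $c^*=6$.
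\end{example}

\begin{example}\label{ex:sine}
For $\epsilon\in(0,1)$, let $\T$ have hazard rate $1/(1+\epsilon\sin(2v/\epsilon))$ on $\R_{\ge0}$. Then $\phi(v)=v-1-\epsilon\sin(2v/\epsilon)$ is strictly decreasing near $\pi\epsilon j$ for every integer $j\ge1$. So $R$ is strictly convex near the corresponding quantile, and $\pi\epsilon j$ lies in an ironed interval $(\ell,h)$. The affine piece of $\Rb$ on this interval is tangent to $R$ at $q(h)$, so its level is $\phi(h)>\pi\epsilon j-2$. Hence $c^*=\infty$.
\end{example}

\subsection{Revenue and Ironed Virtual Welfare}

\begin{theorem}[\citealp{Myerson81}; see also \citealp{Hartline}]\label{thm:myerson}
An allocation rule $x$ and payment rule $p$ for one user are truthful if and only if $x$ is nondecreasing and the utility $u(v)=v\,x(v)-p(v)$ has the form $u(v)=u_0+\int_{v_{\min}}^v x(t)\,dt$. In that case,
\begin{equation}\label{eq:myerson}
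\E[p(v)]=\E[\iv(v)\,x(v)]-\int(\Rb-R)(q(v))\,dx(v)-u_0 .
\end{equation}
\end{theorem}

Individual rationality means $u_0\ge0$. The integral in \eqref{eq:myerson} is nonnegative, and it vanishes exactly when $x$ is constant on every ironed interval.

For $c\ge0$, define
\[
G_c(q)=\max_{0\le t\le q}\big(R(t)-ct\big),
\qquad
\Gb_c(q)=\max_{0\le t\le q}\big(\Rb(t)-ct\big)=\int_0^q(\Rb'(t)-c)^+\,dt .
\]
Both functions are nondecreasing, and $\Gb_c$ is concave. Also, $G_c(q)/q=\sup_{0<\tau\le1}\tau\,(v(\tau q)-c)^+$ is nonincreasing.

Fix a capacity $k$. For $n>k$, let $Q_n$ be the $k$th smallest of $n-1$ independent uniform draws from $[0,1]$, so that $Q_n\sim\mathrm{Beta}(k,n-k)$. For $n\le k$, let $Q_n=1$. A user has one of the $k$ highest values when his quantile is below an independent threshold distributed as $Q_n$. Therefore
\begin{equation}\label{eq:topk}
\E\big[\text{sum of the $k$ largest of }(\iv(v_1)-c)^+,\dots,(\iv(v_n)-c)^+\big]=n\,\E[\Gb_c(Q_n)].
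\end{equation}
For $c=0$, this is the revenue of Myerson's $k$-unit auction, which we denote by $\OPT_n$.

\section{Model of Transaction Fee Mechanisms}\label{sec:model}

We recall the three layers of the model of \citet{GTW24}, and list our standing assumptions in the first. All rules are assumed measurable.

\begin{definition}[Block-Building Process]\label{def:process}
A TFM is given by a process $\B$ whose input is an \emph{advice} $a$ from the miner and a finite list $b$ of bids in $\R_{\ge0}$. It outputs a random set of included bids, a payment for each bid, and a revenue for the miner, measured net of any constant block reward. Let $X_i(a;b)$ and $P_i(a;b)$ be the inclusion probability and expected payment of bid $i$. Let $\Burn(a;b)\in\R$ be the expected total payment minus the expected revenue. We assume:
\begin{enumerate}
\item \emph{Finite capacity.} At most $k$ bids are ever included.
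\item \emph{Anonymity.} Relabeling the bids relabels the distribution of outcomes in the same way.
\item \emph{Nonnegative fees.} $P_i(a;b)\ge0$.
\item \emph{No minting.} $\Burn(a;b)\ge0$, with equality for the empty list under some advice.
\end{enumerate}
We say that $\B$ \emph{can fill a block} if, on some input, $k$ particular bids are included with probability one.
\end{definition}

Anonymity is also assumed by \citet{GTW25}, who note that it is implicit in the impossibility theorem of \citet{GTW24}.

\begin{definition}[On-Chain Game]
Each user submits any finite number of bids. He obtains his value if at least one of them is included, and he makes the payments of all of them. The miner chooses an advice, censors any bids she likes, and may add fabricated bids, for which she pays. In the \emph{plaintext} model she sees the bids before acting. In the \emph{miner-gatekeeper} model, bids are encrypted and she sees only their identifiers.
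\end{definition}

\begin{definition}[Off-Chain Game]
The miner commits to an arbitrary mechanism, to which each user may send any number of messages. The mechanism determines the on-chain play of the miner and the participating users, along with off-chain transfers in either direction. A user may abstain, in which case he makes no transfer and acts on-chain as he pleases. Users play a Bayes-Nash equilibrium (BNE).
\end{definition}

In either game, the miner's expected utility is the users' total net payment minus the burn.

\section{Simplicity Definitions}\label{sec:defs}

The desiderata of \citet{GTW24} are properties of strategy profiles. We only need profiles in which each user submits one truthful bid, and the miner gives a fixed advice $a$ without censoring or fabricating. We therefore state them as properties of $a$. Let $\Rev_n(a)$ be the miner's expected revenue in this profile with $n$ users.

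\subsection{On-Chain Simplicity}

\begin{definition}[On-Chain Simplicity]
An advice $a$ is \emph{user simple} if, for every $v\ge0$ and all finite lists of bids $b$ and $z$,
\begin{equation}\label{eq:us}
v\,X_1(a;v,b)-P_1(a;v,b)\ \ge\ v\Pr[\text{some bid of $z$ is included on input }(a;z,b)]-\sum_{j=1}^{|z|}P_j(a;z,b).
\end{equation}
It is \emph{miner simple} for $n$ users if no on-chain strategy earns more than $\Rev_n(a)$ against $n$ truthful users. It is \emph{on-chain simple} if it has both properties.
\end{definition}

Taking $z$ to be empty or a single bid gives individual rationality and ordinary truthfulness. Longer lists are part of the original definition, which compares truthful bidding with every strategy in the on-chain game.

\subsection{Off-Chain Influence Proofness}

Let $\Off_n$ be the supremum of the miner's expected revenue over all off-chain mechanisms and their BNEs with $n$ users.

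\begin{definition}[Off-Chain Influence Proofness]
A user simple advice $a$ is \emph{$\alpha$-off-chain influence proof} for $n$ users if $\Off_n\le\alpha\cdot\Rev_n(a)$. When $\alpha=1$, it is \emph{off-chain influence proof}.
\end{definition}

To compute $\Off_n$, define a \emph{plan} for $n$ users to be an input to $\B$ together with an assignment of each bid to a user or to the miner. A plan determines a burn $B$ and, for each user $i$, the probability $x_i$ that one of his bids is included. For $y\in\R^n$, let
\[
U_n(y)=\sup_{\text{plans}}\Big(\sum_{i=1}^n y_ix_i-B\Big).
\]
Then $U_0=0$, each $U_n$ is symmetric, and $0\le U_n(y)\le\sum_i y_i^+$. We use two further facts.
\begin{itemize}
\item[(U1)] $U_{n+1}(y,t)\ge U_n(y)$ for all $t$, since the new user can be assigned no bids.
\item[(U2)] For $j\le n$, every plan for $n$ users has $\sum_{i\le j}y_ix_i-B\le U_j(y_1,\dots,y_j)$, since the other users' bids can be reassigned to the miner.
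\end{itemize}

The next lemma adapts the reduction of \citet{GTW25}.

\begin{lemma}\label{lem:off}
In either cryptographic model, $\Off_n=\E_{v\sim\T^n}[U_n(\iv(v))]$.
\end{lemma}

\begin{proof}
In a BNE of an off-chain mechanism, each value profile leads to a (possibly random) plan. Each user's interim rules are truthful by the revelation principle, and individually rational because he can stay out. By \eqref{eq:myerson}, the revenue is at most $\E[\sum_i\iv(v_i)x_i-B]\le\E[U_n(\iv(v))]$.

Conversely, fix a finite list of plans that contains an empty block with no burn. The miner asks for values and censors all abstaining bids. Unless she receives exactly $n$ reports, she builds the empty block and charges nothing. Otherwise, she executes the first plan in the list that maximizes $\sum_i\iv(v_i)x_i-B$.

User $i$'s allocation depends on $v_i$ only through $\iv(v_i)$. It is nondecreasing in $\iv(v_i)$, as one sees by adding the optimality inequalities for two reports. The miner sets the transfers so that each user's total payment is that of Theorem~\ref{thm:myerson} with $u_0=0$. One truthful report per user is then a BNE, since sending any other number of reports yields utility zero. By \eqref{eq:myerson}, the revenue is the expected maximum of $\sum_i\iv(v_i)x_i-B$ over the list.

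Finally, the set of vectors $(x,B)\in\R^{n+1}$ arising from plans has a countable dense subset. Let the list exhaust this subset and apply monotone convergence.
\end{proof}

\section{The Cryptographic Lookahead Auction}\label{sec:lookahead}

\begin{definition}[Cryptographic Lookahead Auction with Burn $c$]
For a capacity $k$ and a constant $c\in[0,\infty)$, the block-building process is as follows:
\begin{itemize}
\item The advice is a closed set $A\subseteq[c,\infty)$ of prices. Let $\pi_A(z)=\min\{p\in A:p\ge z\}$, or $\infty$ if there is no such price.
\item Bids are submitted in the miner-gatekeeper model.
\item Let $z_i$ be the $k$th-highest bid other than $b_i$, or $0$ if there are fewer than $k$ other bids. Bid $i$ is included if $b_i>\pi_A(z_i)$.
\item An included bid pays $\pi_A(z_i)$, of which $c$ is burned and the rest goes to the miner. Other bids pay nothing.
\end{itemize}
\end{definition}

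An included bid satisfies $b_i>z_i$, so at most $k$ bids are included. The process does not depend on $\T$, and it can fill a block. With $A=[r,\infty)$ it is, up to ties, the $(k+1)$th-price auction with reserve $r$.

Let $W(p)=(p-c)\,q(p)$ be the miner's profit from offering price $p$ to one user. She will advise the prices that she has no wish to raise:
\[
A^*=\{p\ge c:\ W(p)\ge W(p')\text{ for all }p'\ge p\}.
\]
Since $W$ is continuous, $A^*$ is closed. It depends on neither $n$ nor $k$.

\begin{theorem}\label{thm:lookahead}
For every distribution $\T$, capacity $k$, burn $c$, and number of users $n$, the advice $A^*$ is:
\begin{enumerate}
\item on-chain simple;
\item off-chain influence proof if $c\ge c^*$;
\item $(2-\gamma/\sqrt k)$-off-chain influence proof, where $\gamma>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with user simplicity. Let $z$ be the $k$th-highest bid of the other users, or $0$ if there is none. Extra bids can only raise prices, so each included bid of the user pays at least $\pi_{A^*}(z)$. His utility is thus at most $(v-\pi_{A^*}(z))^+$, which one truthful bid attains.

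Next, we compute the revenue. On $[c,\infty)$, the function $W$ is continuous, nonnegative, and tends to zero. So it has a smallest maximizer on $[\max\{z,c\},\infty)$. This maximizer lies in $A^*$, and no smaller point of that range does, so it equals $\pi_{A^*}(z)$. The maximum value is $G_c(q(z))$. Hence
\begin{equation}\label{eq:larev}
\Rev_n(A^*)=n\,\E[G_c(Q_n)].
\end{equation}

For miner simplicity, recall that the miner cannot see the bids. A deviation therefore fixes an advice, a set of $m\le n$ uncensored users, and a list of fabricated bids. Each uncensored user faces a price that is independent of his value. This price is at least $c$ and at least the $k$th-highest value of the other uncensored users. Each fabricated bid nets the miner $0$ or $-c$. So the deviation earns at most $m\,\E[G_c(Q_m)]$, and it suffices to show that this quantity is nondecreasing in $m$.

For $m\le k$, it equals $m\,G_c(1)$. For $m>k$, let $V_m\sim\mathrm{Beta}(k+1,m-k)$ be the $(k+1)$th smallest of $m$ uniform draws. Comparing the two Beta densities gives
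\[
m\,\E[G_c(Q_m)]=k\,\E\big[G_c(V_m)/V_m\big].
\]
The function $G_c(q)/q$ is nonincreasing, and $V_m$ decreases stochastically in $m$. So the right-hand side is nondecreasing in $m$ and at least $k\,G_c(1)$. This proves the first claim.

We now turn to the off-chain game. Every plan has $\sum_ix_i\le k$ and $B\ge c\sum_ix_i$. Lemma~\ref{lem:off} and \eqref{eq:topk} therefore give
\begin{equation}\label{eq:laoff}
\Off_n\le n\,\E[\Gb_c(Q_n)].
\end{equation}
Suppose that $\Gb_c(q)>G_c(q)$, and let $t$ be the smallest maximizer of $\Rb(t)-ct$ on $[0,q]$. Then $\Rb(t)>R(t)$, so $t$ lies in an ironed interval $(q_1,q_2)$. Its level $s$ exceeds $c$, since otherwise a smaller $t$ would do as well. It follows that $t=q$, since otherwise a larger $t$ would do better. Thus $\Gb_c$ and $G_c$ differ only inside ironed intervals of level above $c$. There are none when $c\ge c^*$, which proves the second claim.

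On an ironed interval of level $s>c$, we can write $\Gb_c(q)=(s-c)(q_0+q)$ for a constant $q_0$. We have $G_c=\Gb_c$ at $q_1$ and $q_2$, and $q_0>0$ because $v(q_1)>v(q_2)$. For $q\in(q_1,q_2)$, we also have $G_c(q)\ge G_c(q_1)$ and $G_c(q)\ge(q/q_2)\,G_c(q_2)$. Therefore
\begin{equation}\label{eq:ratio}
\frac{\Gb_c(q)}{G_c(q)}
\le\min\Big\{\frac{q_0+q}{q_0+q_1},\ \frac{q_2}{q}\cdot\frac{q_0+q}{q_0+q_2}\Big\}
\le\min\Big\{1+\frac q{q_0},\ 1+\frac{q_0}q,\ \frac q{q_1},\ \frac{q_2}q\Big\}.
\end{equation}
In particular, $\Gb_c\le2G_c$ everywhere, so \eqref{eq:larev} and \eqref{eq:laoff} give a factor of $2$. The ratio is close to $2$ only when $q$ is close to $q_0$. In Appendix~\ref{sec:app-rate}, we use the spread of $Q_n$ to improve the factor to $2-\gamma/\sqrt k$.
\end{proof}

\section{Impossibility Results}\label{sec:impossible}

The lower bounds in this section hold in both cryptographic models, and none of them uses miner simplicity.

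\subsection{User Simplicity and Off-Chain Influence Proofness Force the Critical Burn}

Our argument has two steps. First, if the miner can ever profit from users in an ironed interval, then she insists on serving some of them however many arrive. Each of their bids is then a lottery ticket priced at the bottom of the interval. Second, a user who holds a small constant fraction of these tickets gets a constant utility, while a user with one ticket gets almost nothing. The fraction must be small because he pays for every ticket that wins.

We begin by recording what off-chain influence proofness says about the on-chain rules.

\begin{lemma}\label{lem:tight}
Let $a$ be user simple and off-chain influence proof for $n$ users. Then for almost every $v\sim\T^n$:
\begin{enumerate}
\item $\sum_i\iv(v_i)X_i(a;v)-\Burn(a;v)=U_n(\iv(v))$.
\item If $v_i$ lies in an ironed interval $(\ell,h)$, then $P_i(a;v)\le\ell\cdot X_i(a;v)$.
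\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:myerson} to each user $i$ with $v_{-i}$ fixed. This gives
\[
\Rev_n(a)\le\E\Big[\sum_i\iv(v_i)X_i(a;v)-\Burn(a;v)\Big]\le\E[U_n(\iv(v))]=\Off_n .
\]
By assumption, both inequalities are equalities. The second holds pointwise inside the expectation, which proves the first claim.

Equality in the first inequality means that, for almost every $v_{-i}$, the function $X_i(a;\cdot,v_{-i})$ is constant on every ironed interval. By truthfulness, so is $P_i(a;\cdot,v_{-i})$. Individual rationality as $v_i\downarrow\ell$ gives the second claim.
\end{proof}

The next lemma is the main step. It says that users from an ironed interval must be worth nothing to the miner, whoever else is present.

\begin{lemma}\label{lem:key}
Suppose that for infinitely many $n$, some advice $a_n$ is user simple and off-chain influence proof for $n$ users. Let $I=(\ell,h)$ be an ironed interval of level $s>0$. Then for all $j\ge0$ and $m\ge1$, and almost every $w\sim\T^j$,
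\[
U_{j+m}(\iv(w),s,\dots,s)=U_j(\iv(w)).
\]
\end{lemma}

\begin{proof}
By (U1), the left side is at least the right side. Suppose that it is larger for a set of $w$ of positive measure. By Fubini's theorem, we can fix one such $w$ so that, for every $n>j$ in our infinite set, the conclusions of Lemma~\ref{lem:tight} hold at $(w,z)$ for almost every $z\in I^{n-j}$. Let $\eta>0$ be the difference between the two sides at this $w$.

Take such an $n$ with $N=n-j\ge\max\{m,2\}$. Draw $z_1,\dots,z_N$ independently from $\T$ conditioned on $I$, and let $\mu>\ell$ be their mean. Run $\B$ on $(a_n;w,z)$, and let $K\le k$ be the number of bids of $z$ that are included.

First, we show that $\E[K]$ is bounded away from zero. By (U1), the first part of Lemma~\ref{lem:tight}, and (U2), almost every $z$ satisfies
\[
U_j(\iv(w))+\eta\ \le\ U_n(\iv(w),s,\dots,s)\ \le\ U_j(\iv(w))+s\,\E[K\mid z].
\]
Hence $\E[K]\ge\eta/s$.

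Next, we examine a small fraction of the bids. Let
\[
\theta=\frac{\mu-\ell}{2\mu k}\le\frac12,\qquad L=\lceil\theta N\rceil,
\]
and let $Y$ be the number of included bids among $z_1,\dots,z_L$. By anonymity, the inclusion indicators of $z_1,\dots,z_N$ are exchangeable. Using $(L-1)/(N-1)\le2\theta$, we get
\[
\E[Y]=\frac LN\,\E[K]\ge\frac{\theta\eta}s,
\qquad
\E[Y(Y-1)]=\frac{L(L-1)}{N(N-1)}\,\E[K(K-1)]\le2\theta k\,\E[Y].
\]
It follows that
\[
\Pr[Y\ge1]\ \ge\ \E[Y]-\tfrac12\E[Y(Y-1)]\ \ge\ (1-\theta k)\,\E[Y].
\]
By the second part of Lemma~\ref{lem:tight}, the bids $z_1,\dots,z_L$ pay at most $\ell\,\E[Y]$ in expectation.

Finally, consider a user whose value $t$ is a further independent draw from $\T$ conditioned on $I$. Let the other bids be $(w,z_{L+1},\dots,z_N)$. If he submits $z_1,\dots,z_L$, his expected utility is at least
\[
\mu(1-\theta k)\,\E[Y]-\ell\,\E[Y]=\frac{\mu-\ell}2\,\E[Y]\ \ge\ \frac{(\mu-\ell)\,\theta\eta}{2s}.
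\]
If he bids $t$, his bid is one of $N-L+1\ge N/2$ exchangeable bids, so it is included with probability at most $2k/N$. Fees are nonnegative, so his expected utility is then at most $2hk/N$. Averaging \eqref{eq:us} over $t$ and $z$ gives
\[
\frac{2hk}N\ \ge\ \frac{(\mu-\ell)\,\theta\eta}{2s}.
\]
The right side is positive and independent of $N$, so this fails for large $n$.
\end{proof}

\begin{theorem}\label{thm:burn}
Fix a distribution $\T$ and a TFM as in Definition~\ref{def:process}. Suppose that for infinitely many $n$, some advice $a_n$ is user simple and off-chain influence proof for $n$ users. Then:
\begin{enumerate}
\item Every input $(a;b)$ satisfies $\Burn(a;b)\ge c^*\sum_iX_i(a;b)$. If $c^*=\infty$, this means that no input includes a bid with positive probability.
\item For each such $n$, under $a_n$, almost surely no user with $\iv(v_i)<c^*$ is included.
\end{enumerate}
\end{theorem}

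\begin{proof}
Let $S$ be the countable set consisting of $0$ and the positive levels, so that $c^*=\sup S$. The identity in Lemma~\ref{lem:key} holds for every $s\in S$. For $s=0$ it follows from (U1) and (U2).

For the first claim, take an input with $m\ge1$ bids and assign each bid to a different user. The identity with $j=0$ gives
\[
s\sum_iX_i(a;b)-\Burn(a;b)\le U_m(s,\dots,s)=U_0=0
\qquad\text{for every }s\in S.
\]

For the second claim, almost every $v$ satisfies, for every $s\in S$ and every $i$,
\[
U_n(\iv(v))+\big(s-\iv(v_i)\big)X_i(a_n;v)\ \le\ U_n(\iv(v_{-i}),s)\ =\ U_{n-1}(\iv(v_{-i}))\ \le\ U_n(\iv(v)).
\]
The first step evaluates the truthful on-chain plan using Lemma~\ref{lem:tight}. The second is the identity with $j=n-1$ and $m=1$, and the third is (U1). If $\iv(v_i)<c^*$, choosing $s>\iv(v_i)$ shows that $X_i(a_n;v)=0$.
\end{proof}

Together with Theorem~\ref{thm:lookahead}, this answers the question in our title. Call a TFM \emph{good for $\T$} if one advice is on-chain simple and off-chain influence proof for every number of users.

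\begin{corollary}\label{cor:char}
Fix $\T$ and a capacity $k\ge1$.
\begin{enumerate}
\item There is a good TFM that burns exactly $c$ per included bid, and includes a bid on some input, if and only if $c\ge c^*$.
\item There is a good TFM that includes truthful users with positive probability if and only if $c^*<v_{\max}$.
\item If $c^*<\infty$, the lookahead auction with burn $c^*$ maximizes the miner's revenue among good TFMs, for every number of users.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is immediate from the two theorems.

For the second, if $c^*<v_{\max}$, the lookahead auction with burn $c^*$ earns positive revenue from a single user. If $c^*=\infty$, nothing is ever included. If $v_{\max}\le c^*<\infty$, individual rationality and Theorem~\ref{thm:burn} give $0\le\Off_n=\Rev_n(a)\le\E[\sum_i(v_i-c^*)X_i(a;v)]$. Since $v_i<c^*$, every $X_i$ vanishes almost surely.

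For the third, Theorem~\ref{thm:burn} implies that \eqref{eq:laoff} holds with $c=c^*$ for every good TFM. The lookahead auction attains this bound, because $G_{c^*}=\Gb_{c^*}$.
\end{proof}

Thus no TFM that ever includes a bid is good for Example~\ref{ex:sine}, even if it is designed for that distribution. For prior-independent TFMs, bounded distributions already suffice. Multiplying the values in Example~\ref{ex:mix} by $\lambda$ gives $c^*=6\lambda$, so a TFM that is good for all of these rescalings never includes a bid.

\begin{remark}
Finite capacity is essential. We always have $G_c(1)=\Gb_c(1)$. So by \eqref{eq:larev} and \eqref{eq:laoff}, the lookahead auction is off-chain influence proof for every distribution and every burn as long as $n\le k$.
\end{remark}

\subsection{User Simplicity Limits Approximate Off-Chain Influence Proofness}

The proof of Lemma~\ref{lem:key} uses rare profiles, in which nearly all values fall in one ironed interval. One might therefore hope to satisfy off-chain influence proofness approximately with little burn. We now limit this possibility. As in the impossibility theorem of \citet{GTW24}, in this subsection the miner uses one advice for all numbers of users.

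Suppose that $\B$ can fill a block using an input with burn $B_0$. By assigning the $k$ surely included bids to users or to herself, the miner can include any set of at most $k$ users at cost $B_0$. So Lemma~\ref{lem:off} gives
\begin{equation}\label{eq:fill}
\Off_n\ge\OPT_n-B_0 .
\end{equation}

\begin{theorem}\label{thm:two}
There is an absolute constant $C$ such that the following holds for all sufficiently large $k$. For every TFM with capacity $k$ that can fill a block, there is a bounded distribution under which every user simple advice $a$ has some $n$ with $\Off_n>0$ and
\[
\Rev_n(a)\le\Big(\frac12+C\sqrt{\frac{\ln k}k}\Big)\Off_n .
\]
\end{theorem}

In the hard distribution, half of the optimal revenue comes from filling the block with low-value users, and half comes from rare high-value users. If the block is being filled cheaply, a high-value user can get in by imitating many low-value users. The TFM can discourage this by filling the block less often as the number of bids grows, but the fill rate cannot fall quickly for long.

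\begin{proof}
For small $\eta>0$, let $H=1/(k\eta)$. Let $\T_\eta$ be uniform on $[1-\eta,1]$ with probability $1-\eta$, uniform on $[1,H]$ with probability $\eta^2$, and uniform on $[H,H+1]$ otherwise. Set
\[
D=\lceil2k\ln k\rceil,\qquad T=\big\lceil\sqrt{k/\ln k}\,\big\rceil,\qquad n_t=k^2+tD\quad(0\le t\le T).
\]
For large $k$, we have $n_T\le2k^2$. Below, $o(1)$ denotes a term that vanishes as $\eta\to0$ with $k$ fixed, uniformly over TFMs, advice, and $t$. Note that $\Pr[v>1]=\eta$, that $\E[v\cdot\mathbf 1\{v>1\}]=1/k+o(1)$, and that $\E[v]\le2$ for small $\eta$.

First, we bound the optimal revenue. We have $R(\eta-\eta^2)=(1-\eta)/k$ and $R(1)=1-\eta$. By concavity, $\liminf_{\eta\to0}\Rb(q)\ge1/k+(1-1/k)q$ for every $q>0$. Since $\E[Q_n]=k/n$, Fatou's lemma and \eqref{eq:topk} give
\begin{equation}\label{eq:optlb}
\OPT_{n_t}\ge n_t/k+k-1-o(1)\ge2k-1-o(1).
\end{equation}

Next, fix a user simple advice. With $n_t$ truthful users, let $kf_t$ be the expected number of included bids, let $\Pay_t$ be the expected total payment, and let $u_t(v)$ be a user's interim utility.

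Suppose that one of $n_t$ users submits $L=D+1$ independent draws from $\T_\eta$ in place of his value. The input then consists of $n_{t+1}$ i.i.d.\ bids. Conditioned on $K$ bids being included, the included set is a uniformly random $K$-subset. So it contains one of his bids with probability at least
\[
1-\Big(1-\frac L{n_{t+1}}\Big)^K\ \ge\ \frac Kk\bigg(1-\Big(1-\frac L{n_{t+1}}\Big)^k\bigg)\ \ge\ \frac Kk\Big(1-\frac1k\Big).
\]
Here we used concavity in $K\in[0,k]$ and $L/n_{t+1}\ge(\ln k)/k$. By individual rationality, each bid pays at most $\E[v]\le2$ in expectation. Thus \eqref{eq:us} gives
\[
u_t(v)\ge v\,(1-1/k)\,f_{t+1}-2L .
\]
Users with $v\le1$ pay at most $kf_t$ in total in expectation. A user with $v>1$ pays at most $v-u_t(v)$. Therefore
\begin{align*}
\Pay_t&\le kf_t+n_t\Big(\frac1k+o(1)\Big)\Big(1-\Big(1-\frac1k\Big)f_{t+1}\Big)+2Ln_t\eta\\
&\le k+k(f_t-f_{t+1})+1+\frac{TD}k+o(1).
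\end{align*}
Each $f_t$ lies in $[0,1]$, so averaging over $t$ gives
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=0}^{T-1}\Pay_t\ \le\ k+\frac kT+1+\frac{TD}k+o(1)\ =\ k+O(\sqrt{k\ln k})+o(1).
\end{equation}
Fix $\eta$ small enough, depending only on $k$. By \eqref{eq:optlb} and \eqref{eq:avg}, every user simple advice of every TFM with capacity $k$ has some $t$ with $\Pay_t\le\big(\frac12+O(\sqrt{\ln k/k})\big)\OPT_{n_t}$.

Because this statement covers all TFMs, it is unaffected by a change of monetary unit. We may therefore scale the values up until the given TFM has $B_0\le\OPT_{n_t}/k$ for all $t$. Revenue is at most the total payment, so the theorem follows from \eqref{eq:fill}.
\end{proof}

\begin{remark}
The gap is not caused by the off-chain mechanism knowing $n$. Let the number $N$ of users be uniform on $\{n_0,\dots,n_{T-1}\}$ and unknown, so that each user expects $\nu=\E[N(N-1)]/\E[N]$ others. The on-chain bound \eqref{eq:avg} still applies. Off-chain, the miner can run Myerson's auction on whatever reports arrive, and add a side bet in the style of \citet{CremerM88}. Each report pays $v_{\max}$ times the number of other reports minus $v_{\max}\nu$. A user who sends $L$ reports expects to lose $v_{\max}L(L-1)$ on these bets. So one truthful report per user is a BNE, and the miner earns at least $\E[\OPT_N]-B_0$.
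\end{remark}

A constant gap does not require an extreme distribution. The next proposition applies, for instance, to Example~\ref{ex:mix} with any burn below $6$. We prove it in Appendix~\ref{sec:app-gap}, using the two-ticket deviation from the introduction.

\begin{proposition}\label{prop:gap}
Let $\T$ have an ironed interval $(\ell,h)$ of level $s>c\ge0$, and suppose that $\iv\ne s$ outside $[\ell,h]$. Then there is an $\epsilon>0$ such that the following holds for all sufficiently large $k$. If a TFM with capacity $k$ can fill a block and burns exactly $c$ per included bid, then every user simple advice $a$ has $\Rev_n(a)\le(1-\epsilon)\Off_n$ for some $n=\Theta(k)$.
\end{proposition}

\section{Conclusion}

With finite blocks, user simplicity and off-chain influence proofness determine a minimum burn, namely the supremum of the positive ironed levels. This gives a reason to burn fees that does not come from collusion. It also shows how far the guarantees of \citet{GTW24} extend beyond regular distributions. Without a burn, they are attainable exactly when no ironed interval has a positive level. For a protocol that cannot rely on this condition, replacing the reserve by a price list keeps on-chain simplicity and nearly minimizes the miner's worst-case gain from going off-chain.

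Our two bounds on that gain leave a factor of $\sqrt{\log k}$ in its distance from $2$, and we do not know the best factor for small blocks. We also leave open the best factor when the advice may depend on the number of users, although Theorem~\ref{thm:burn} rules out exact off-chain influence proofness for all distributions in that case as well.

\appendix

\section{Omitted Proofs}\label{sec:omitted}

\subsection{The Approximation Factor of the Lookahead Auction}\label{sec:app-rate}

We complete the third claim of Theorem~\ref{thm:lookahead}. Write $G=G_c$, $\Gb=\Gb_c$, and $Q=Q_n$. If $n\le k$, then $Q=1$ and $G(1)=\Gb(1)$, so assume that $n>k$. Let $\kappa=k/n=\E[Q]$ and $\epsilon=1/(400\sqrt k)$.

Call a quantile $q$ \emph{bad} if $\Gb(q)>(2-\epsilon)G(q)$. By \eqref{eq:ratio}, a bad $q$ lies in an ironed interval $(q_1,q_2)$ and satisfies
\[
q/q_1>3/2,\qquad q_2/q>3/2,\qquad(1-\epsilon)q_0<q<q_0/(1-\epsilon).
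\]
In particular, $q<2/3$ and $q_2/q_1>9/4$. We claim that
\begin{equation}\label{eq:good}
\Pr[\,Q\ge\kappa/10\text{ and $Q$ is not bad}\,]\ge1/4 .
\end{equation}

If $\kappa\ge3/4$, Markov's inequality applied to $1-Q$ gives $\Pr[Q\ge2/3]\ge1/4$, which suffices.

Now let $\kappa<3/4$ and $J=[\kappa/10,4\kappa]$. Markov's inequality gives $\Pr[Q>4\kappa]\le1/4$ and
\[
\Pr[Q<\kappa/10]=\Pr[\mathrm{Bin}(n-1,\kappa/10)\ge k]\le1/10 .
\]
Since $(9/4)^5>40$, at most four ironed intervals with $q_2/q_1>9/4$ lie inside $J$, so at most six meet $J$. In each of them, the bad points of $J$ have total length at most $4\kappa(1-(1-\epsilon)^2)\le8\epsilon\kappa$.

The density of $Q$ is log-concave, and its variance is $\kappa(1-\kappa)/(n+1)\ge\kappa^2/(8k)$. A log-concave density on $\R$ is at most the reciprocal of its standard deviation \citep[Lemma~5.5]{LovaszV07}. So $Q$ is a bad point of $J$ with probability at most $48\epsilon\sqrt{8k}<0.34$. This proves \eqref{eq:good}.

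We have $2G-\Gb\ge0$ everywhere, and $2G-\Gb\ge\epsilon\Gb/2$ at points that are not bad. The function $\Gb$ is concave and nondecreasing with $\Gb(0)=0$. So for $q\ge\kappa/10$, Jensen's inequality gives $\Gb(q)\ge\Gb(\kappa)/10\ge\E[\Gb(Q)]/10$. Combining these facts with \eqref{eq:good},
\[
2\,\E[G(Q)]\ge(1+\epsilon/80)\,\E[\Gb(Q)].
\]
By \eqref{eq:larev} and \eqref{eq:laoff}, the factor is at most $2/(1+\epsilon/80)\le2-\epsilon/80$. \qed

\subsection{A Constant Gap for a Fixed Distribution}\label{sec:app-gap}

We prove Proposition~\ref{prop:gap}. Let $(q_1,q_2)$ be the quantiles of $I=(\ell,h)$, and let $\Delta=q_2-q_1$. Fix $\xi\in(0,1-\ell/h)$, and set $\kappa=q_1+\xi\Delta$ and $n=\lceil k/\kappa\rceil$.

If the proposition fails, there is a sequence of capacities $k\to\infty$, with TFMs and user simple advice, such that $\Rev_m\ge(1-o(1))\Off_m$ for both $m=n$ and $m=n+1$. All limits below are along this sequence. Let $x_m$, $p_m$, and $u_m$ be the interim rules with $m$ users. By anonymity, they are the same for every user.

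First, we show that these rules converge to Myerson's lottery. Since $Q_m\to\kappa$ in probability, \eqref{eq:topk} and \eqref{eq:fill} with $B_0=ck$ give
\[
\liminf\frac{\Rev_m}m\ \ge\ \Rb(\kappa)-c\kappa\ =\ \E[(\iv-s)^+]+(s-c)\kappa .
\]
On the other hand, \eqref{eq:myerson} gives
\[
\frac{\Rev_m}m=\E[(\iv-s)\,x_m]+(s-c)\,\E[x_m]-\int(\Rb-R)(q(v))\,dx_m(v)-u_m(v_{\min}).
\]
The first term is at most $\E[(\iv-s)^+]$. In the second, $\E[x_m]\le k/m\le\kappa$. The two subtracted terms are nonnegative. So all four terms converge to their bounds.

Since $x_m$ is monotone and $\iv\ne s$ outside $[\ell,h]$, the first term shows that $x_m(v)\to0$ for $v<\ell$ and $x_m(v)\to1$ for $v>h$. The third shows that $x_m(v)-x_m(v')\to0$ for all $v,v'\in I$. The second, with bounded convergence, then gives $x_m(v)\to\xi$ on $I$. Since $u_m(v_{\min})\to0$, Theorem~\ref{thm:myerson} yields
\begin{equation}\label{eq:limit}
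p_m(v)\to\ell\xi\quad\text{for }v\in I,\qquad u_m(h)\to(h-\ell)\xi .
\end{equation}

Next, we show that two tickets win almost independently. Take $m=n+1$ truthful users. Let $M$ be the number of bids in $I$, let $K$ be the number of them that are included, and let $S=\sum_{i:v_i\in I}P_i(a;v)\in[0,hm]$. Let $K'$ be the number of included bids above $h$.

By the law of large numbers, $M/m\to\Delta$ in $L^1$. The variable $K'/m$ is at most the fraction of bids above $h$, which tends to $q_1$ in $L^1$, and $\E[K']/m\to q_1$. So $K'/m\to q_1$ in $L^1$. In the same way, $K\le k-K'$ and $\E[K]/m\to\xi\Delta=\kappa-q_1$ imply that $K/m\to\xi\Delta$ in $L^1$. By \eqref{eq:limit}, we also have $\E[S]/m\to\ell\xi\Delta$.

Let $E$ be the event that $v_1,v_2\in I$, which has probability $\Delta^2$. By exchangeability,
\begin{align*}
\Pr[\text{bid $1$ is included}\mid E]&=\frac{\E[K(M-1)]}{m(m-1)\Delta^2}\to\xi,\\
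\Pr[\text{bids $1$ and $2$ are included}\mid E]&=\frac{\E[K(K-1)]}{m(m-1)\Delta^2}\to\xi^2,\\
\E[P_1\mid E]&=\frac{\E[S(M-1)]}{m(m-1)\Delta^2}\to\ell\xi .
\end{align*}

Finally, let one of $n$ users have value $h$ and submit two independent draws from $\T$ conditioned on $I$. The input is distributed as $n+1$ truthful bids conditioned on $E$. So his expected utility tends to
\[
h(2\xi-\xi^2)-2\ell\xi=(h-\ell)\xi+\xi(h-\ell-h\xi)>(h-\ell)\xi=\lim u_n(h).
\]
This contradicts user simplicity. \qed

\end{document}
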